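\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\fG}{\mathfrak G}
\newcommand{\one}{\mathbf 1}

\title{Almost Lipschitz decoding of a monotone quadratic mean field game from exit counts:\\ state space, diffusion and running cost up to gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a second order mean field game with a quadratic Hamiltonian and a bounded, monotone, local running cost on a compact connected manifold with boundary of dimension $n\ge2$. The manifold, the kinetic metric, the diffusion tensor, the drift and the running cost are time independent and unknown, and so are the stationary states. In each experiment the game starts from a stationary state, the entrance is closed, and a short-lived exit reward of size $\rho$ is offered on the boundary. A single number is recorded: how many agents leave. Under a priori $C^\infty$ bounds, we prove that polynomially many (in $\rho$) such counts, each known up to an error $\varepsilon$, determine all these unknowns up to an error $C(\varepsilon+\rho^{-1/6})^\alpha$. This holds in every $C^k$ norm, for every $\alpha<1$ and on any prescribed bounded range of densities, modulo a change of coordinates and one unavoidable gauge. No convexity, non-trapping or analyticity is assumed. The same rate holds for the terminal cost along smooth equilibria that can be interrupted by such offers.
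\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria of very large populations. In applications the noise, the costs and even the set of possible states are often hidden, and an observer sees only the agents who enter and leave. Liu, Lo and Zhang \cite{LLZ} proposed to decode such a game by letting it settle in a stationary state, itself unknown, and then perturbing it from the boundary. We ask how much of the game this protocol reveals, and how stably.

Let $(M,g)$ be a compact connected Riemannian manifold of dimension $n\ge2$ with nonempty boundary $\Sigma$ and inward unit normal $\nu$. Gradients, divergences and densities are taken with respect to $g$. An uncontrolled agent follows the diffusion with generator
\[
\cL v=\dv(A\,dv)+\langle B,\nabla v\rangle ,
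\]
where $A$ is a positive definite symmetric contravariant $2$-tensor and $B$ is a vector field. The metric $g$ measures the cost of control, and we assume no relation between $A$ and $g$. The value function $v$ and the density $m$ solve
\begin{equation}\label{MFG}
\begin{cases}
-\partial_tv-\cL v+\frac12|\nabla v|^2=F(x,m)&\text{in }Q:=M\times[0,T],\\
\partial_tm-\dv\big(A\,dm+m(\nabla v-B)\big)=0&\text{in }Q,\\
v(x,T)=G(x,m(x,T)),\quad m(x,0)=f(x)&\text{in }M.
\end{cases}
\end{equation}
Here $F$ is the running cost and $G$ is the terminal cost. The quadratic system of \cite{LLZ} with time independent coefficients $\sigma,\kappa$ has this form, with $A=\sigma\,\mathrm{Id}$, $g=\kappa^{-1}dx^2$ and a suitable $B$. As in that paper, agents may enter and leave, so the total mass is not prescribed.

The observer acts only on $\Sigma$. An exit cost $a$ and a boundary density $sp$, where $p$ is a positive function and $s\ge0$ is a number, produce a stationary state:
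\begin{equation}\label{stat}
\begin{cases}
-\cL v+\frac12|\nabla v|^2=F(x,m)&\text{in }M,\\
\dv\big(A\,dm+m(\nabla v-B)\big)=0&\text{in }M,\\
v=a,\quad m=sp&\text{on }\Sigma.
\end{cases}
\end{equation}
Its unknown density serves as the initial datum $f$ in \eqref{MFG}. At time $0$ the observer closes the entrance and announces a new exit cost:
\begin{equation}\label{bc}
m=0,\qquad v=b\qquad\text{on }\Sigma\times(0,T).
\end{equation}
The function $b$ is an explicit reward of size $\rho\gg1$ that expires by time $L/\rho$, for a fixed $L$. The only quantity recorded is the number of agents who leave in the meantime,
\begin{equation}\label{count}
\cC=\int_0^{L/\rho}\!\!\int_\Sigma\langle A\,dm,\nu\rangle\,dS\,dt .
\end{equation}
This is one scalar functional of the Cauchy data of $m$. Our inverse problem is
\[
\{\text{exit counts }\cC\}\longrightarrow (M,g,A,B,F)\ \text{ and the stationary states}.
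\]
For bounded monotone $F$ and under a priori smoothness bounds, Theorem \ref{main} solves it up to the natural equivalence, with the estimate
\begin{equation}\label{rate}
\text{error in the game}\le C_\alpha\big(\text{error in the counts}+\rho^{-1/6}\big)^\alpha
\qquad\text{for every }\alpha<1 .
\end{equation}

Three features of this result deserve emphasis. First, the state space and two independent anisotropic tensors are unknown, and the geometry may have trapped geodesics, conjugate points and a non-convex boundary. For instance, $M$ may be any closed manifold with a small ball removed. Second, the running cost is recovered on any prescribed range $0\le m\le R$, without analyticity and without knowing any of its Taylor coefficients. Third, the stability is almost Lipschitz, although the dynamics are diffusive and the data are finitely many numbers measured on the boundary.

\subsection{Technical Developments and Discussion}

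Uniqueness for inverse MFG problems has mostly been studied by high order linearization; see \cite{LMZ,LZ,DLZ}. The stationary result of \cite{LLZ} concerns Euclidean coefficients, $n\ge3$, and an analytic cost that vanishes on the stationary state. Its time dependent result assumes a common stable state and a known first Taylor coefficient of $F$. Liu and Lo \cite{LiuLo} treat an unknown stationary state together with a conformal factor in the Hamiltonian, for analytic costs vanishing to second order. These results are qualitative, and the diffusion is known in them. Lipschitz estimates for sources and coefficients have been derived from Carleman inequalities \cite{ILY,IY}, using interior data at a fixed time. Xu, Yin and Liu \cite{XYL} recover a spatial cost numerically from the arrival times of agents.

Linearization leads to problems of Calder\'on or Gel'fand type. Uniqueness on general manifolds is due to Belishev and Kurylev \cite{BK} for Gel'fand's problem, and is the subject of the recent preprint \cite{OAI} for the anisotropic Calder\'on problem in dimension $n\ge3$. However, Calder\'on's problem is exponentially unstable \cite{Man,KRS}, and the estimate of \cite{BILL} for Gel'fand's problem on general manifolds is doubly logarithmic. We therefore do not linearize the measurements. The proof of \eqref{rate} has three steps.

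\begin{enumerate}[label=(\roman*)]
\item When the reward is large, an agent accepts it essentially when it covers the cost of reaching the boundary. The count then approximates the mass of a domain of influence, whatever $A$, $B$, $F$ and $G$ are.
\item We offer a fixed finite menu of $J$ rewards with adjustable levels $c_1,\dots,c_J$. Up to sign, the mixed derivative $\partial_{c_1}\cdots\partial_{c_J}$ of the limiting count is the image of the initial population under $J$ distance-like functions. These functions are singular on cut loci. We construct a map, the same for all admissible games, that turns them into a \emph{smooth} embedding of $M$. Interpolation then recovers $(M,g)$ and the initial density with any exponent below $1$.
\item The stationary densities are now known in the interior. Dilute states give the diffusion and the drift, and denser states give the running cost.
\end{enumerate}

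Several ingredients have precedents. Step (i) combines the vanishing viscosity estimates of \cite{CL} with testing against the Fokker--Planck equation, as in the adjoint method of Evans \cite{Ev}. Domains of influence, and the recovery of a metric from the eikonal equation, belong to the boundary control method \cite{BK,KKL}. Oksanen \cite{Ok} showed that the volumes of these domains determine a simple manifold. Stable reconstruction from distance functions is studied in \cite{KaKL,FILLN}. Recovering a joint distribution by differentiating choice probabilities is familiar from random utility theory \cite{McF}. Step (iii) uses the idea of Bal and Uhlmann \cite{BU} that sufficiently many solutions determine an elliptic operator up to a scalar factor.

The method has limits. It uses large perturbations on the whole boundary, so it does not improve the stability of the small amplitude problem in \cite{LLZ}. The costs must be bounded. The number $J$ and the constants depend on the a priori bounds and are not computed.

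Section \ref{s2} states the results, and Section \ref{s3} treats the forward problems. Steps (i), (ii) and (iii) occupy Sections \ref{s4}, \ref{s5} and \ref{s6}. Section \ref{s7} deals with the terminal cost.

\section{Preliminaries}\label{s2}

\subsection{A preliminary result}

By a \emph{game} we mean a tuple $\fG=(M,g,A,B,F)$. A diffeomorphism that fixes $\Sigma$ does not change the measurements. There is one more invariance, the analogue of reward shaping \cite{NHR}.

\begin{lemma}\label{gauge}
Let $\varphi\in C^\infty(M)$ vanish on $\Sigma$, and put
\[
B^\varphi=B+\nabla\varphi,\qquad F^\varphi=F-\cL\varphi-\tfrac12|\nabla\varphi|^2,\qquad G^\varphi=G+\varphi .
\]
If $(v,m)$ solves \eqref{MFG} or \eqref{stat}, then $(v+\varphi,m)$ solves the same system with $B^\varphi,F^\varphi,G^\varphi$. The boundary values and the counts are unchanged.
\end{lemma}

\begin{proof}
The field $\nabla v-B$ is unchanged, and hence so is the second equation. The new generator is $\cL^\varphi=\cL+\langle\nabla\varphi,\nabla\,\cdot\,\rangle$, and
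\[
-\cL^\varphi(v+\varphi)+\tfrac12|\nabla(v+\varphi)|^2=-\cL v+\tfrac12|\nabla v|^2-\cL\varphi-\tfrac12|\nabla\varphi|^2 .\qedhere
\]
\end{proof}

We call two games \emph{equivalent} if $\Psi^*(g_2,A_2,B_2,F_2)=(g_1,A_1,B_1^\varphi,F_1^\varphi)$ for some such $\varphi$ and some diffeomorphism $\Psi:M_1\to M_2$ with $\Psi|_\Sigma=\mathrm{id}$. Here $\Psi^*F_2(x,m)=F_2(\Psi(x),m)$.

\subsection{Admissible class and measurements}

The closed manifold $\Sigma$ is known, and we fix an embedding $\Sigma\subset\R^N$.

\begin{definition}
Fix an arbitrary finite list of compact connected smooth $n$-manifolds with boundary $\Sigma$, each with a reference metric $g_0$ that defines $C^k$ norms. Fix constants $K\ge1$ and $K_0,K_1,\dots$. The \emph{admissible class} $\cA$ consists of the smooth games for which $M$ is on the list and
\begin{enumerate}[label=(\roman*)]
\item $g\ge K^{-1}g_0$ and $A\ge K^{-1}g_0^{-1}$;
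\item $0\le F\le K$ and $\partial_mF\ge0$ on $M\times[0,\infty)$;
\item the $C^k$ norms of $g$, $A$, $B$ and $F$ are at most $K_k$, for every $k$.
\end{enumerate}
Terminal costs are only required to satisfy $|G|\le K$.
\end{definition}

The experiments involve constants $\beta,D>0$, points $z_1,\dots,z_J\in\Sigma$ and positive functions $p_1=1,p_2,\dots,p_I\in C^\infty(\Sigma)$. They depend only on $\cA$ and are chosen in Sections \ref{s41}, \ref{s51} and \ref{s61}. Let $a_0=0$, and let $a_1,\dots,a_N$ be the coordinate functions of $\R^N$ restricted to $\Sigma$. Put
\[
q_z(y)=\beta|y-z|^2,\qquad L=2(D+2),\qquad \delta=\rho^{-1/6},\qquad \Lambda_\delta=\delta\mathbb Z^J\cap[-2,D+2]^J .
\]
For $c\in[-2,D+2]^J$ the \emph{offer} is
\begin{equation}\label{offer}
b_{\rho,c}(y,t)=\rho\,\min\Big\{0,\ \min_{1\le i\le J}\big(q_{z_i}(y)-c_i\big)+\frac{\rho t}2\Big\}.
\end{equation}
It vanishes for $t\ge L/\rho$. We always take $\rho$ so large that $L/\rho<T$ and $\delta\le1/3$.

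\begin{definition}\label{defcount}
Let $b$ be any smooth function with $|b-b_{\rho,c}|\le K+1$. Let $(v,m)$ be any solution of \eqref{MFG} and \eqref{bc} such that $m\ge0$ and
\[
v,m\in C^{2,1}(M\times(0,T)),\qquad v\in C(Q),\qquad m\in C([0,T];L^1(M)).
\]
The number \eqref{count} is called a \emph{count} and is denoted by $\cC(f,c)$.
\end{definition}

Our results hold for every choice of $b$ and of the solution, so uniqueness of the time dependent equilibrium is not needed. Theorem \ref{exist} provides solutions when $G$ is smooth and independent of $m$. For other terminal costs, the existence of the observed equilibria is part of the hypothesis.

\subsection{Main stability and identifiability results}

For a triple $\omega=(a,p,s)$, let $(v_j^\omega,m_j^\omega)$ be the solution of \eqref{stat} for the game $\fG_j$. It exists and is unique by Theorem \ref{wp}. For $S\ge1$ define
\[
\Omega_S=\{a_0,\dots,a_N\}\times\{p_1,\dots,p_I\}\times[0,S],
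\]
\begin{equation}\label{eps}
\varepsilon(\rho,S)=\max\big\{|\cC_1(m_1^\omega,c)-\cC_2(m_2^\omega,c)|:\ \omega=(a,p,s)\in\Omega_S,\ s\in\delta\mathbb Z,\ c\in\Lambda_\delta\big\}.
\end{equation}
This maximum involves $O(\rho^{(J+1)/6})$ experiments.

\begin{theorem}\label{main}
Let $n\ge2$ and fix an admissible class $\cA$. The parameters $\beta,D,z_i,p_l$ can be chosen so that the following holds. For all $R,T>0$ there are $S\ge1$ and $\vartheta_0>0$ such that, if $\fG_1,\fG_2\in\cA$ satisfy
\[
\varepsilon(\rho,S)\le\varepsilon,\qquad \vartheta:=\varepsilon+\rho^{-1/6}\le\vartheta_0,
\]
then there are a diffeomorphism $\Psi:M_1\to M_2$ with $\Psi|_\Sigma=\mathrm{id}$ and a function $\varphi\in C^\infty(M_1)$ with $\varphi|_\Sigma=0$ for which
\begin{gather*}
\|\Psi^*g_2-g_1\|_{C^k}+\|\Psi^*A_2-A_1\|_{C^k}+\|\Psi^*B_2-B_1^\varphi\|_{C^k}\le C\vartheta^\alpha,\\
\|\Psi^*F_2-F_1^\varphi\|_{C^k(M_1\times[0,R])}\le C\vartheta^\alpha,\\
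\|m_2^\omega\circ\Psi-m_1^\omega\|_{C^k}+\|v_2^\omega\circ\Psi-v_1^\omega-\varphi\|_{C^k}\le C\vartheta^\alpha\qquad(\omega\in\Omega_S).
\end{gather*}
Here $k\in\mathbb N$ and $\alpha\in(0,1)$ are arbitrary, and $C$ depends only on $\cA,R,T,k,\alpha$. If both drifts are divergence free, the estimates hold with $\varphi=0$.
\end{theorem}

In particular, there is no ambiguity other than equivalence.

\begin{corollary}\label{cor}
Two games in $\cA$ are equivalent if and only if $\varepsilon(\rho,S)\to0$ as $\rho\to\infty$ for every $S\ge1$.
\end{corollary}

Stationary states do not depend on $G$. To reach the terminal cost, we allow the observer to interrupt a running equilibrium at a time $t$ by an offer that the agents did not anticipate. The game then restarts on $[t,T]$ from the density $m(\cdot,t)$, with \eqref{offer} and \eqref{count} shifted in time.

\begin{theorem}\label{terminal}
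In the setting of Theorem \ref{main}, suppose that $G_2$ is $K$-Lipschitz in $m$. Let $(v_j,m_j)$ be smooth solutions of \eqref{MFG} for the two games whose $C^k(Q)$ norms are at most $K_k$ for every $k$. Assume that $m_j\ge1/K$ and that $|v_1-v_2|\le\varepsilon$ on $\Sigma\times[0,T]$. Suppose that the counts after an interruption at time $t$ differ by at most $\varepsilon$, for all $t\in\delta\mathbb Z\cap[0,T-\delta]$ and $c\in\Lambda_\delta$. Then, for every $\alpha\in(0,1)$,
\[
\sup_{x\in M_1}\big|G_2\big(\Psi(x),m_1(x,T)\big)-G_1^\varphi\big(x,m_1(x,T)\big)\big|\le C\vartheta^\alpha .
\]
\end{theorem}

\paragraph{Conventions.}
A constant is \emph{uniform} if it depends only on $\cA$, on $T$ and, where densities occur, on $S$. The letter $C$ denotes uniform constants. An object is \emph{uniformly smooth} if each of its derivatives has a uniform bound. The class $\cA$ is sequentially compact for $C^\infty$ convergence on compact sets.

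We write $X\approx Y$ if $\|X-Y\|_{C^k}\le C_{k,\alpha}\vartheta^\alpha$ for all $k$ and all $\alpha<1$. On $M$, or on its product with an interval, one has $\|X\|_{C^k}\le C\|X\|_{L^2}^\alpha\|X\|_{C^{k'}}^{1-\alpha}$ for $k'=k'(k,\alpha)$ large. For uniformly smooth objects it therefore suffices to check $\approx$ in $L^2$ or in $C^0$. Moreover, for uniformly smooth $X$,
\begin{equation}\label{interp}
\|X\|_{L^2}^2\le C\vartheta\|X\|_{C^J}\quad\Longrightarrow\quad X\approx0,
\end{equation}
because the hypothesis gives $\|X\|_{L^2}^{2-\alpha}\le C_\alpha\vartheta$ for all $\alpha<1$.

\section{Well-posedness of the forward problems}\label{s3}

The results of this section follow from classical arguments. We include them to obtain uniform bounds.

\begin{theorem}\label{wp}
Fix $a,p\in C^\infty(\Sigma)$ with $p>0$. For every game in $\cA$ and every $s\ge0$, problem \eqref{stat} has a unique smooth solution with $m\ge0$. It satisfies
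\begin{equation}\label{ms}
C^{-1}s\le m\le Cs
\end{equation}
with $C=C(\cA,a,p)$. For each $S$, it is uniformly smooth in $(x,s)\in M\times[0,S]$.
\end{theorem}

\begin{proof}
Since $0\le F\le K$, the maximum principle gives $\min a\le v\le\max a+Kw$, where $-\cL w=1$ and $w|_\Sigma=0$. For an elliptic equation with quadratic growth in the gradient and bounded right-hand side, an $L^\infty$ bound implies $W^{2,r}$ bounds for all $r<\infty$ \cite{AC}. Thus $Z=\nabla v-B$ is bounded in $C^{1/2}$, independently of $s$.

Let $P=\dv(A\,d\,\cdot+\,\cdot\,Z)$. Its adjoint $P^*=\cL-\langle\nabla v,\nabla\,\cdot\,\rangle$ has no zeroth order term and satisfies the maximum principle. By duality, the Dirichlet problem for $P$ is uniquely solvable and preserves nonnegativity. By Harnack's inequality, the solution with boundary value $p$ is strictly positive. It depends continuously on the coefficients, which range over a set that is compact in $C^{1/4}$; see \cite[Ch.~8]{GT}. This proves \eqref{ms}. Schauder estimates, applied to the two equations in turn, now give uniform $C^k$ bounds for $s\le S$.

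For two solutions with the same boundary data, the Lasry--Lions identity \cite{LL} reads
\[
\int_M\tfrac12(m+m')|\nabla(v-v')|^2+\big(F(x,m)-F(x,m')\big)(m-m')\,dV=0 .
\]
If $s>0$ this gives $v=v'$ and then $m=m'$. If $s=0$, then $m=0$. The remaining scalar equation has a solution between the barriers above \cite{AC}, which is unique by comparison.

The linearized Dirichlet problem is
\[
-P^*\dot v=\partial_mF\,\dot m,\qquad P\dot m+\dv(m\nabla\dot v)=0,\qquad \dot v|_\Sigma=\dot m|_\Sigma=0 .
\]
It is a compact perturbation of an invertible triangular system, so it has index zero. If $s=0$, it gives $\dot m=0$ and then $\dot v=0$. If $s>0$, it gives $\int m|\nabla\dot v|^2+\partial_mF\,\dot m^2=0$, so $\dot v=0$ and then $\dot m=0$. Hence it is invertible. By compactness, the inverse is uniformly bounded for $s\le S$. The continuity method gives existence for all $s$, and the implicit function theorem gives uniform smoothness in $s$.
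\end{proof}

\begin{theorem}\label{exist}
Let $\fG\in\cA$, and let $G=G(x)$ and $f\ge0$ be smooth. If $b$ is smooth and $b(\cdot,T)=G|_\Sigma$, then \eqref{MFG} and \eqref{bc} have a solution with the regularity required in Definition \ref{defcount}.
\end{theorem}

\begin{proof}
Given $0\le\tilde m\in L^2(Q)$, solve the first equation with right-hand side $F(x,\tilde m)\in[0,K]$. By the theory of parabolic equations with quadratic growth \cite[Chs.~IV, V]{LSU}, the solution is unique and is bounded in every $W^{2,1}_r(Q)$, independently of $\tilde m$. In particular $\nabla v$ is bounded. The second equation then has a unique weak solution $m\ge0$, bounded in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$. The map $\tilde m\mapsto m$ is continuous and has relatively compact range in $L^2(Q)$, so it has a fixed point by Schauder's theorem. Parabolic regularity makes the solution smooth on $M\times(0,T)$.
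\end{proof}

\section{Large reward asymptotics}\label{s4}

\subsection{Tilted distance functions}\label{s41}

Embed $M$ in its double $\hat M$, and extend $g$ to a uniformly smooth and uniformly positive metric on $\hat M$, with distance $d$. Any $x,x'\in M$ can be joined inside $M$ by a path of length at most $Cd(x,x')$. We fix $\beta$ so small that
\begin{equation}\label{half}
|q_z(y)-q_z(y')|\le\tfrac12d(y,y')\qquad(z,y,y'\in\Sigma)
\end{equation}
for all games in $\cA$. For $x\in M$ put
\begin{equation}\label{uz}
u_z(x)=\min_{y\in\Sigma}\{q_z(y)+d(x,y)\},\qquad u_*(x)=d(x,\Sigma),
\end{equation}
and fix a uniform $D$ such that $0\le u_*\le u_z\le D$. We call $(y,r)$ a \emph{minimizer} for $(z,x)$ if $y$ attains the minimum and $r=d(x,y)$. Define
\[
\nu_z=\nabla^\Sigma q_z+\sqrt{1-|\nabla^\Sigma q_z|^2}\,\nu,\qquad E(z,y,r)=\exp_y\big(r\nu_z(y)\big).
\]
The map $E$ is uniformly smooth for $|r|\le D+1$.

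\begin{lemma}\label{basic}
\begin{enumerate}[label=(\alph*)]
\item The function $u_z$ is $1$-Lipschitz, equals $q_z$ on $\Sigma$, and does not depend on the extension of $g$. Every minimizer satisfies $x=E(z,y,r)$. At interior points of differentiability, $|\nabla u_z|=1$.
\item There is a uniform $r_0>0$ such that $E(z,\cdot,\cdot)$ embeds $\Sigma\times(-r_0,r_0)$ in $\hat M$, with uniformly smooth inverse. The function $E(z,y,r)\mapsto q_z(y)+r$ agrees with $u_z$ on $\{u_*<r_0/3\}$, and so extends it smoothly across $\Sigma$.
\item Near each interior point $x$ there is a smooth function $\bar u\ge u_z$ with $\bar u(x)=u_z(x)$, $|\nabla\bar u(x)|=1$ and $|\nabla^2\bar u(x)|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Lipschitz bound is clear. Suppose that a shortest geodesic from a minimizing point $y$ to $x$ meets $\Sigma$ at $y'\ne y$. By \eqref{half}, $y'$ gives a strictly smaller value in \eqref{uz}, which is impossible. Hence $y=x$ if $x\in\Sigma$, and the geodesic always lies in $M$. By the first variation formula, its initial velocity is $\nu_z(y)$. Along it, $u_z$ grows at unit rate.

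(b) The first claim holds because $\nu_z$ is uniformly transversal to $\Sigma$. Comparing a minimizer with a nearest boundary point and using \eqref{half}, we get $r\le u_*+\frac12(r+u_*)$. Thus $r\le3u_*(x)$, which gives the second claim.

(c) If $u_*(x)<r_0/3$, take $\bar u=u_z$. Otherwise fix a uniform $r'<r_0/3$ smaller than half the injectivity radius of $\hat M$. Let $x'$ be the point of a minimizing geodesic at distance $r'$ from $x$, and take $\bar u=u_z(x')+d(x',\cdot)$.
\end{proof}

\subsection{What a count measures}

Write $u_i=u_{z_i}$, $U=(u_1,\dots,u_J)$ and $\one=(1,\dots,1)\in\R^J$. For a density $f$, define
\[
u^c=\min_i(u_i-c_i),\qquad H_f(c)=\int_{\{u^c\le0\}}f\,dV .
\]
The function $H_f$ is nondecreasing in each $c_i$.

\begin{theorem}\label{flush}
Let $\fG\in\cA$, let $f\ge0$ be bounded, and let $c\in[-2,D+2]^J$. For any horizon in $(L/\rho,T]$, every count satisfies
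\[
H_f(c-\delta^2\one)-C\delta\le\cC(f,c)\le H_f(c+\delta^2\one)+C\delta ,
\]
where $C$ depends only on $\cA$, $T$ and an upper bound for $f$.
\end{theorem}

\begin{proof}
Put $h=1/\rho=\delta^6$, $\tau=\rho t$ and $w=hv$. On $M\times(0,L]$ we have
\begin{equation}\label{scaled}
-\partial_\tau w-h\cL w+\tfrac12|\nabla w|^2=h^2F,\qquad \partial_\tau m=h\cL^*m+\dv(m\nabla w).
\end{equation}
Let $V=\min\{u^c+\tau/2,0\}$ and $\Gamma=(\Sigma\times(0,L))\cup(M\times\{L\})$. On the lateral boundary $V=hb_{\rho,c}$, and $V(\cdot,L)=0$. The maximum principle for $t\ge L/\rho$ gives $|v(\cdot,L/\rho)|\le K+1+KT$. Hence
\begin{equation}\label{onGamma}
|w-V|\le Ch\quad\text{on }\Gamma .
\end{equation}

\emph{Step 1. An upper bound for the value.} Fix $\tau_0>0$. Suppose that $w-V-C_1h(L-\tau)$ attains its maximum over $M\times[\tau_0,L]$ at a point outside $\Gamma$. By Lemma \ref{basic}(c), $V$ is touched from above at this point by a smooth function $\bar V$, equal either to $0$ or to $\bar u-c_i+\tau/2$. At the point, $\partial_\tau\bar V=\frac12|\nabla\bar V|^2$ and $|\cL\bar V|\le C$. The function $w-\bar V-C_1h(L-\tau)$ also has a local maximum there, so
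\[
\nabla w=\nabla\bar V,\qquad \cL w\le\cL\bar V,\qquad \partial_\tau w\le\partial_\tau\bar V-C_1h .
\]
Then \eqref{scaled} gives $h^2K\ge(C_1-C)h$, which is false for a large uniform $C_1$. Using \eqref{onGamma} and letting $\tau_0\to0$, we obtain
\begin{equation}\label{upper}
w(\cdot,0)\le V(\cdot,0)+Ch .
\end{equation}

\emph{Step 2. A duality inequality.} Let $\mu$ be the nonnegative measure on $\Gamma$ equal to $h\langle A\,dm,\nu\rangle\,dS\,d\tau$ on the lateral part and to $m\,dV$ on the top. With $\mathcal D=\partial_\tau+h\cL-\langle\nabla w,\nabla\,\cdot\,\rangle$, integration by parts gives
\begin{equation}\label{ito}
\frac d{d\tau}\int_M\zeta m\,dV=\int_M(\mathcal D\zeta)m\,dV-h\int_\Sigma\zeta\langle A\,dm,\nu\rangle\,dS .
\end{equation}
Taking $\zeta=1$ shows that $\mu$ has mass $\int f$ and that $\int m(\cdot,\tau)\le\int f$. The lateral mass of $\mu$ is $\cC:=\cC(f,c)$.

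Let $Y$ be a Lipschitz function on $M\times[0,L]$ with $|\nabla Y|\le1$ and $\partial_\tau Y\ge\frac12|\nabla Y|^2$ almost everywhere. We claim that
\begin{equation}\label{dual}
\int_\Gamma(Y-V)\,d\mu\ge\int_M(Y-V)(\cdot,0)\,f\,dV-C\delta^3 .
\end{equation}
Mollify $Y$ in $x$ at scale $\sqrt h=\delta^3$ in finitely many charts, using nonnegative kernels that point inward in the boundary charts. Patch the results together with a partition of unity to obtain $\tilde Y$. Then $|\tilde Y-Y|\le C\sqrt h$ and $|\cL\tilde Y|\le C/\sqrt h$. Moreover, $\partial_\tau\tilde Y$ is an average of $\partial_\tau Y$, and $d\tilde Y$ is the same average of $dY$ up to $O(\sqrt h)$. Jensen's inequality gives $\partial_\tau\tilde Y\ge\frac12|\nabla\tilde Y|^2-C\sqrt h$. By \eqref{scaled},
\[
\mathcal D(\tilde Y-w)=\big(\partial_\tau\tilde Y-\tfrac12|\nabla\tilde Y|^2\big)+\tfrac12|\nabla(\tilde Y-w)|^2+h\cL\tilde Y+h^2F\ge-C\sqrt h .
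\]
Integrate \eqref{ito} with $\zeta=\tilde Y-w$ over $[\tau_0,L]$ and let $\tau_0\to0$. Together with \eqref{onGamma} and \eqref{upper}, this proves \eqref{dual}.

\emph{Step 3. Two test functions.} The conditions on $Y$ are preserved under finite minima. First take
\[
Y=\min\{u^c+\tau/2+\delta^2,\ 0\}.
\]
Then $0\le Y-V\le\delta^2$, and $Y=V$ on the top. At $\tau=0$ we have $Y-V=\delta^2$ on $\{u^c\le-\delta^2\}$. So \eqref{dual} gives $\delta^2\cC\ge\delta^2H_f(c-\delta^2\one)-C\delta^3$. Next take
\[
Y=\min\Big\{u^c+\frac\tau2-\delta^2,\ \ \delta u_*-\delta^2\Big(1+\frac{L-\tau}2\Big),\ \ 0\Big\}.
\]
Now $Y-V\le-\delta^2$ on the lateral boundary and $Y-V\le0$ on the top. At $\tau=0$,
\[
Y-V\ge-\delta^2\,1_{\{u^c\le\delta^2\}}-(1+L/2)\delta^2\,1_{\{u_*\le(1+L/2)\delta\}} .
\]
The last set has volume at most $C\delta$. So \eqref{dual} gives $\delta^2\cC\le\delta^2H_f(c+\delta^2\one)+C\delta^3$.
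\end{proof}

\section{Recovery of the state space}\label{s5}

\subsection{A smooth embedding built from the menu}\label{s51}

Although $u_z$ is singular in general, it is smooth wherever it nearly equals $u_*$. This remains true on the cut locus of $\Sigma$, because of the quadratic term $q_z$. Put
\[
\mathcal O_\eta=\{(z,x)\in\Sigma\times M:\ u_z(x)<u_*(x)+\eta\}.
\]

\begin{lemma}\label{smooth}
There is a uniform $\eta_0>0$ such that $(z,x)\mapsto u_z(x)$ is uniformly smooth on $\mathcal O_{\eta_0}$. For $\eta\le\eta_0$ one has $|\partial_zu_z(x)|\le C\sqrt\eta$ on $\mathcal O_\eta$. If $(z,x),(z,x')\in\mathcal O_{\eta_0}$, then
\begin{equation}\label{jet}
d(x,x')\le C\big(|u_z(x)-u_z(x')|+|\partial_zu_z(x)-\partial_zu_z(x')|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $(z,x)\in\mathcal O_\eta$ with $\eta$ small, and put $r_*=u_*(x)$. Every minimizer $(y,r)$ has $r\ge r_*$, so
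\begin{equation}\label{near}
|y-z|\le C\sqrt\eta,\qquad 0\le r-r_*<\eta .
\end{equation}
We first show that $\partial_{(y,r)}E$ has a uniformly bounded inverse at $(z,z,r_*)$. For $r_*\le r_0/2$ this is Lemma \ref{basic}(b), so assume $r_*>r_0/2$.

Let $\gamma(r)=E(z,z,r)$, $0\le r\le r_*$, be the normal geodesic from $z$. By \eqref{near}, $d(\gamma(r_*),x)\le C\sqrt\eta$. Hence every curve from $\Sigma$ to $\gamma(r_*)$ has length at least $r_*-C\sqrt\eta$. For a unit vector $\xi\in T_z\Sigma$, the Jacobi field $Y(r)=\partial_yE(z,z,r)\xi$ is normal to $\gamma$. It satisfies $Y(0)=\xi$ and
\[
\langle Y'(0),\xi\rangle=\langle\nabla_\xi\nu,\xi\rangle+2\beta|\xi|_{\R^N}^2 .
\]
The index form for curves starting on $\Sigma$ is
\[
\mathrm I(X)=\langle\nabla_{X(0)}\nu,X(0)\rangle+\int_0^{r_*}|X'|^2-\langle \mathrm{Rm}(X,\dot\gamma)\dot\gamma,X\rangle\,dr .
\]
Integration by parts gives $\mathrm I(Y)=\langle Y'(r_*),Y(r_*)\rangle-2\beta|\xi|_{\R^N}^2$. Let $Y_*$ be the parallel field equal to $Y(r_*)$ at $r_*$, and put $X=Y-(r/r_*)Y_*$. Then $X(r_*)=0$ and
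\[
\mathrm I(X)\le-C^{-1}+C|Y(r_*)| .
\]
There is a uniformly smooth variation of $\gamma$ with field $X$, through curves from $\Sigma$ to $\gamma(r_*)$. Its length at parameter $\theta$ is $r_*+\frac12\theta^2\mathrm I(X)+O(\theta^3)$. Taking $\theta=\eta^{1/6}$ gives $\mathrm I(X)\ge-C\eta^{1/6}$. For small $\eta$ we conclude that $|Y(r_*)|\ge C^{-1}$. Since $\partial_rE=\dot\gamma$ is a unit vector orthogonal to $Y$, the claim follows.

By the inverse function theorem there is a uniform $r_1$, independent of $\eta$, with the following property. For $|z'-z|<r_1$, the map $E(z',\cdot,\cdot)$ is injective on the $r_1$-ball about $(z,r_*)$, and its inverse is uniformly smooth, also in $z'$. If $\eta$ is small, \eqref{near} shows that this ball contains every minimizer for every $(z',x')\in\mathcal O_\eta$ close to $(z,x)$. By Lemma \ref{basic}(a), the minimizer is therefore unique and uniformly smooth, and so is $u_z=q_z(y)+r$.

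Finally, $u_{z'}(x)\le q_{z'}(y)+r$ with equality at $z'=z$. Hence $\partial_zu_z(x)=2\beta\,\Pi_z(z-y)$, where $\Pi_z$ is the orthogonal projection of $\R^N$ onto $T_z\Sigma$. This gives the bound on $\partial_zu_z$. The map $y\mapsto\Pi_z(z-y)$ is a chart of $\Sigma$ near $z$. Thus $y$, then $r=u_z(x)-q_z(y)$, and then $x=E(z,y,r)$ are uniformly Lipschitz functions of $(u_z(x),\partial_zu_z(x))$. This is \eqref{jet}.
\end{proof}

\begin{proposition}\label{embed}
There are points $z_1,\dots,z_J\in\Sigma$ and functions $\chi_1,\dots,\chi_J\in C^\infty(\R^J)$, depending only on $\cA$, with the following properties. Put
\[
\Phi(\xi)=\big(\chi_i(\xi),\,\xi_i\chi_i(\xi)\big)_{i=1}^J,\qquad \cE=\Phi\circ U:M\to\R^{2J}.
\]
For every game in $\cA$:
\begin{enumerate}[label=(\alph*)]
\item $\cE$ is uniformly smooth, and $u_i$ is smooth near every point where $\chi_i(U)\ne0$;
\item $d(x,x')\le C|\cE(x)-\cE(x')|$ for all $x,x'\in M$;
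\item each $x\in M$ has an index set $\cI(x)$ such that $\chi_i(U)=1$ near $x$ for $i\in\cI(x)$, and every quadratic form $\mathsf S$ on $T_x^*M$ satisfies
\[
|\mathsf S|\le C\max_{i\in\cI(x)}|\mathsf S(du_i(x))| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta<\eta_0/4$ be small and put $r_2=\sqrt{\eta/2\beta}$. Let $z_1,\dots,z_J$ be an $e$-net of $\Sigma$ with $e\le r_2^2$. We fix $\eta$ in the proof of (b) and $e$ in the proof of (c). The constants $C$ written below depend on neither.

For $x\in M$ choose a nearest boundary point $z_0$, and put $\cI(x)=\{i:|z_i-z_0|\le r_2\}$. Using $y=z_0$ in \eqref{uz} gives
\begin{equation}\label{good}
u_z(x)\le u_*(x)+\eta/2\qquad\text{for }|z-z_0|\le r_2 .
\end{equation}
In particular $\min_ju_j\le u_*+\eta/2$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$, and define
\[
\chi_i(\xi)=\prod_{j=1}^J\chi(\xi_i-\xi_j).
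\]
By \eqref{good}, $\chi_i(U)=1$ near $x$ for $i\in\cI(x)$.

(a) If $u_i(x)>\min_ju_j(x)+2\eta$, then $\chi_i(U)$ vanishes near $x$. Otherwise $(z_i,x)\in\mathcal O_{3\eta}$. In that case the factors with $u_j(x)>u_i(x)$ equal $1$ near $x$, and the remaining indices satisfy $(z_j,x)\in\mathcal O_{3\eta}$. Lemma \ref{smooth} gives the claim.

(b) Let $\theta=|\cE(x)-\cE(x')|$ and $d_0=d(x,x')$. Since the diameter is bounded, it suffices to treat $\theta\le\eta$. For $i\in\cI(x)$ we have $\chi_i(U(x'))\ge1-\theta>0$. Hence $(z_i,x')\in\mathcal O_{3\eta}$ and $|u_i(x)-u_i(x')|\le C\theta$. Lemma \ref{smooth} first gives the rough bound $d_0\le C\sqrt\eta$.

Join $x$ to $x'$ in $M$ by a path of length at most $Cd_0$. If $\eta$ is small, \eqref{good} shows that $(z,x'')\in\mathcal O_{\eta_0}$ for all $x''$ on this path and all $|z-z_0|\le r_2$. On this disc the function $\psi(z)=u_z(x)-u_z(x')$ therefore satisfies $\|\psi\|_{C^2}\le Cd_0$. It is at most $C\theta$ in absolute value at the points of the net, so $|\psi|\le C(\theta+ed_0)$ for $|z-z_0|\le r_2/2$. Taylor's formula gives
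\[
|\partial_z\psi(z_0)|\le C(\theta+ed_0)/r_2+Cr_2d_0 .
\]
By \eqref{jet} at $z_0$, we get $d_0\le C\theta/r_2+Cr_2d_0$. We fix $\eta$ so small that the last term is absorbed.

(c) By \eqref{jet}, the differential at $x$ of the map $x'\mapsto(u_z(x'),\partial_zu_z(x'))|_{z=z_0}$ into $\R^n$ has a uniformly bounded inverse. So the mixed derivative $\partial_zd_xu$ has rank $n-1$, with a uniform lower bound. The map $z\mapsto du_z(x)$ takes values in the unit sphere of $T_x^*M$, which has dimension $n-1$. By the inverse function theorem, the image of $\{|z-z_0|\le r_2/2\}$ contains a spherical cap whose radius depends only on $\cA$ and $r_2$.

The supremum over a cap is a norm on quadratic forms. Each point of the cap is within $Ce$ of some $du_i(x)$ with $i\in\cI(x)$. Hence
\[
|\mathsf S|\le C(r_2)\Big(\max_{i\in\cI(x)}|\mathsf S(du_i(x))|+e|\mathsf S|\Big).
\]
We fix $e$ so small that the last term is absorbed.
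\end{proof}

By Lemma \ref{basic}(b), $\cE$ extends to a uniformly smooth map on $M^+$, the union of $M$ and an outer collar. If the collar has small uniform width, the extension is still uniformly bi-Lipschitz. By the tubular neighborhood theorem, there are a uniform $r_3>0$ and a uniformly smooth nearest point map
\[
\pi:\{\xi\in\R^{2J}:\operatorname{dist}(\xi,\cE(M))<r_3\}\to M^+,\qquad \pi\circ\cE=\mathrm{id}\ \text{ on }M .
\]

\subsection{Stability of the metric and of the initial density}

Let $\fG_1,\fG_2\in\cA$ and $\vartheta=\varepsilon+\delta$. We call a pair of uniformly smooth densities $f_j\ge0$ on $M_j$ \emph{matched} if $|\cC_1(f_1,c)-\cC_2(f_2,c)|\le\varepsilon$ for all $c\in\Lambda_\delta$.

\begin{proposition}\label{snapshot}
Suppose that there is a matched pair in which $f_1$ has a uniform positive lower bound, and that $\vartheta$ is below a uniform threshold. Then $\Psi=\pi_2\circ\cE_1$ is a diffeomorphism $M_1\to M_2$ fixing $\Sigma$, and $\Psi$ and $\Psi^{-1}$ are uniformly smooth. Moreover,
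\[
\Psi^*g_2\approx g_1,\qquad f_2\circ\Psi\approx f_1\quad\text{for every matched pair }(f_1,f_2).
\]
\end{proposition}

\begin{proof}
\emph{Step 1. From counts to measures.} Let $(f_1,f_2)$ be matched. Write $H_j=H_{f_j}$ and $\mathcal B=[-1,D+1]^J$. For $c\in\mathcal B$, choose $c'\in\Lambda_\delta$ with $c+\delta\one\le c'\le c+2\delta\one$ componentwise. Theorem \ref{flush} at $c'$ and monotonicity give
\[
H_1(c)-H_2(c)\le H_2(c+3\delta\one)-H_2(c)+C\vartheta .
\]
The right-hand side is nonnegative. Its integral over $\mathcal B$ is at most $C\vartheta$, because $H_2$ is bounded. Exchanging the two games, we obtain $\|H_1-H_2\|_{L^1(\mathcal B)}\le C\vartheta$.

For a smooth $\zeta$ supported in the interior of $\mathcal B$, we have
\[
\zeta(\xi)=\int_{\{c_i<\xi_i\ \forall i\}}\partial_1\cdots\partial_J\zeta\,dc=-\int_{\{\min_i(\xi_i-c_i)\le0\}}\partial_1\cdots\partial_J\zeta\,dc .
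\]
Hence $\int\zeta(U_j)f_j\,dV_j=-\int H_j\,\partial_1\cdots\partial_J\zeta\,dc$. Since $U_j(M_j)\subset[0,D]^J$, a fixed cutoff gives, for every smooth $\zeta$,
\begin{equation}\label{weak}
\Big|\int_{M_1}\zeta(U_1)f_1\,dV_1-\int_{M_2}\zeta(U_2)f_2\,dV_2\Big|\le C\vartheta\|\zeta\|_{C^J(\mathcal B)} .
\end{equation}

\emph{Step 2. The embedded manifolds are close.} In this step we use the pair with $f_1\ge1/C$. Suppose that $U_2(M_2)$ misses the ball of radius $r<1$ about a point $U_1(x)$. A bump function on this ball in \eqref{weak} gives $r^n\le C\vartheta r^{-J}$. For small $\vartheta$, the set $\cE_1(M_1)$ therefore lies within $r_3/2$ of $\cE_2(M_2)$. So $\Psi:M_1\to M_2^+$ is defined and uniformly smooth, and so is
\[
W=\cE_1-\cE_2\circ\Psi .
\]

Let $\chi^{(j)}$ be a uniformly smooth cutoff supported in the domain of $\pi_j$ and equal to $1$ within $r_3/2$ of $\cE_j(M_j)$. Extend $W$ to $M_1^+$ with comparable $C^J$ norm, and put
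\[
\zeta_0(\xi)=\chi^{(1)}(\xi)\,\chi^{(2)}(\xi)\ W(\pi_1\xi)\cdot\big(\xi-\cE_2(\pi_2\xi)\big),\qquad \xi\in\R^{2J}.
\]
Then $\zeta_0\circ\cE_1=|W|^2$ and $\zeta_0\circ\cE_2=0$. Taking $\zeta=\zeta_0\circ\Phi$ in \eqref{weak} gives $\|W\|_{L^2}^2\le C\vartheta\|W\|_{C^J}$. By \eqref{interp}, $W\approx0$.

\emph{Step 3. The map $\Psi$ is a diffeomorphism.} On $\Sigma$, both $U_1$ and $U_2$ equal $(q_{z_i})_i$, so $\Psi|_\Sigma=\mathrm{id}$. By Proposition \ref{embed}(b),
\[
|\cE_2(\Psi x)-\cE_2(\Psi x')|\ge\big(C^{-1}-C\|W\|_{C^1}\big)\,d_1(x,x').
\]
For small $\vartheta$, the map $\Psi$ is thus an embedding with uniformly smooth inverse. The image of the interior of $M_1$ avoids $\Sigma$. It is connected, open, and closed in $\hat M_2\setminus\Sigma$, so it is one of the two components of that set. Since it lies in $M_2^+$, it is the interior of $M_2$.

\emph{Step 4. The metric.} Let $x\in M_1$ and $i\in\cI(x)$. Near $x$ we have $\chi_i(U_1)=1$, and $\chi_i(U_2\circ\Psi)$ differs from $1$ by a component of $W$. Taking the quotient of the two components of $\Phi$ with index $i$, we get
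\[
|d(u_{2,i}\circ\Psi)(x)-du_{1,i}(x)|\le C\|W\|_{C^1}.
\]
The first covector has unit length for $\Psi^*g_2$, and the second has unit length for $g_1$. So the quadratic form $\mathsf S=(\Psi^*g_2)^{-1}-g_1^{-1}$ satisfies $|\mathsf S(du_{1,i}(x))|\le C\|W\|_{C^1}$. Proposition \ref{embed}(c) gives $\Psi^*g_2\approx g_1$. In particular $\Psi^*dV_2=\mathsf J\,dV_1$ with $\mathsf J\approx1$.

\emph{Step 5. The densities.} Let $(f_1,f_2)$ be any matched pair, and put $X=f_1-\mathsf J\,f_2\circ\Psi$. Extend $X\circ\Psi^{-1}$ to a function $\psi$ on $M_2^+$ with comparable $C^J$ norm. Taking $\zeta=(\chi^{(2)}\,\psi\circ\pi_2)\circ\Phi$ in \eqref{weak} gives $\|X\|_{L^2}^2\le C\vartheta\|X\|_{C^J}$. Hence $X\approx0$.
\end{proof}

\section{Stationary MFG}\label{s6}

\subsection{Dilute stationary states}\label{s61}

For $s=0$, the solution of \eqref{stat} is $(v^a,0)$, where $v^a$ does not depend on $p$. Put
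\[
Z^a=\nabla v^a-B,\qquad P^aw=\dv(A\,dw+wZ^a).
\]
Differentiating \eqref{stat} in $s$ shows that $w^{a,p}=\partial_sm^{(a,p,s)}|_{s=0}$ solves
\[
P^aw^{a,p}=0\ \text{ in }M,\qquad w^{a,p}=p\ \text{ on }\Sigma .
\]
We regard $P^a_x:w\mapsto P^aw(x)$ as a linear functional on $2$-jets at $x$, and use $g_0$ to define an inner product on such functionals. Fix a sequence $p_1=1,p_2,\dots$ of positive functions with dense span in $C^\infty(\Sigma)$. The next lemma fixes $I$. Its proof is the Lax--Malgrange duality argument for Runge approximation; compare \cite{BU}.

\begin{lemma}\label{span}
There is an integer $I$, depending only on $\cA$, with the following property. For every game in $\cA$, every $a\in\{a_0,\dots,a_N\}$, every $x\in M$ and every linear functional $\ell$ on $2$-jets at $x$,
\[
\operatorname{dist}(\ell,\R P^a_x)\le I\max_{l\le I}|\ell(w^{a,p_l})| .
\]
\end{lemma}

\begin{proof}
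Suppose that every $I$ admits a counterexample. Since $P_x^a$ annihilates the $w^{a,p_l}$, we may take $|\ell|=1$ and $\ell\perp P^a_x$. By compactness and elliptic estimates, we obtain in the limit an elliptic operator $P=\dv(A\,d\,\cdot+\,\cdot\,Z)$ on some $M$, a point $x\in M$, and a unit functional $\ell\perp P_x$. This functional annihilates the solutions of $Pw=0$ with boundary values $p_1,p_2,\dots$. By density, it annihilates all smooth solutions on $M$.

Extend $A$ and $Z$ to a slightly larger compact connected manifold $M'$ with $x$ in its interior. Since $P^*1=0$, the Dirichlet problems for $P$ and $P^*$ on $M'$ are uniquely solvable. Regard $\ell$ as a distribution supported at $x$, and solve $P^*\xi=\ell$ with $\xi=0$ on $\partial M'$. The distribution $\xi$ is smooth away from $x$.

Apply Green's formula to $\xi$ and to solutions of $Pw=0$ on $M'$ with arbitrary boundary values. It shows that the conormal derivative of $\xi$ vanishes on $\partial M'$. Since $n\ge2$, the set $M'\setminus\{x\}$ is connected, and unique continuation gives $\xi=0$ there. So $\xi$ is a finite combination of derivatives of the Dirac mass at $x$. The operator $P^*$ raises the order of such a distribution by exactly two. Hence $\xi$ is a multiple of the Dirac mass, and $\ell\in\R P_x$. This is a contradiction.
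\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
By \eqref{ms}, we can fix $S\ge1$ so that $m^{(0,1,S)}\ge R$ for every game in $\cA$.

\emph{Step 1. The metric and the stationary densities.} The pairs $(m_1^\omega,m_2^\omega)$ that occur in \eqref{eps} are matched. Those with $s\in[\frac12,1]$ have a uniform positive lower bound. So Proposition \ref{snapshot} applies if $\vartheta_0$ is small. Pull the second game back by $\Psi$, and drop $\Psi$ from the notation. Both games now live on $M=M_1$, their coefficients are uniformly smooth and uniformly elliptic, and $g_2\approx g_1$.

We have $m_2^\omega\approx m_1^\omega$ for $s\in\delta\mathbb Z\cap[0,S]$. By Theorem \ref{wp}, both sides are uniformly smooth in $(x,s)$. Since $\delta\le\vartheta$, interpolation gives
\begin{equation}\label{mclose}
m_2^\omega\approx m_1^\omega\quad\text{as functions of }(x,s)\in M\times[0,S].
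\end{equation}
In particular $w_2^{a,p_l}\approx w_1^{a,p_l}$.

\emph{Step 2. The diffusion up to a factor.} We have
\[
P_2^aw_1^{a,p_l}=P_2^a\big(w_1^{a,p_l}-w_2^{a,p_l}\big)\approx0 .
\]
Apply Lemma \ref{span} to the first game, with $\ell=(P_2^a)_x$. At each point, the coefficients of $P_2^a$ are within $C_\alpha\vartheta^\alpha$ of a multiple of those of $P_1^a$. Comparing the principal parts, we may take this multiple to be
\[
\lambda=\operatorname{tr}_{g_1}A_2\big/\operatorname{tr}_{g_1}A_1 .
\]
This function is uniformly smooth and does not depend on $a$. Thus, coefficient by coefficient,
\begin{equation}\label{factor}
P_2^a\approx\lambda P_1^a\qquad(a=a_0,\dots,a_N).
\end{equation}

\emph{Step 3. The factor is close to one.} Subtract \eqref{factor} for $a=0$ from \eqref{factor} for $a=a_i$. The first order coefficients give
\[
d(v_2^{a_i}-v_2^0)\approx\lambda\,d(v_1^{a_i}-v_1^0).
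\]
Both differences equal $a_i$ on $\Sigma$, so $(1-\lambda)\,da_i\approx0$ on $T\Sigma$. The forms $da_1,\dots,da_N$ span $T^*\Sigma$, and $\dim\Sigma\ge1$. Hence $\lambda\approx1$ on $\Sigma$.

Now take formal adjoints in \eqref{factor} with respect to $dV_1$. Since $P_2^0$ is a divergence for $g_2$, its adjoint annihilates $\mathsf J=dV_2/dV_1\approx1$. Therefore $(P_1^0)^*\lambda\approx0$. Since $(P_1^0)^*1=0$, the maximum principle applied to $\lambda-1$ gives $\lambda\approx1$ on $M$.

By \eqref{factor}, we now have $A_2\approx A_1$ and $Z_2^0\approx Z_1^0$. Put $\varphi=v_2^0-v_1^0$. This function vanishes on $\Sigma$, and
\[
B_2\approx B_1+\nabla\varphi=B_1^\varphi .
\]
If both drifts are divergence free, then $\Delta_{g_1}\varphi\approx0$, and so $\varphi\approx0$.

\emph{Step 4. The value functions and the running cost.} The quotients $\bar m_j=m_j^\omega/s$ are uniformly smooth up to $s=0$. They have a uniform positive lower bound by \eqref{ms}, and $\bar m_2\approx\bar m_1$ by \eqref{mclose}. Divide the second equation of \eqref{stat} by $s$ and compare the two games. Step 3 gives
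\[
\dv\big(\bar m_1\nabla(v_2^\omega-v_1^\omega-\varphi)\big)\approx0,\qquad (v_2^\omega-v_1^\omega-\varphi)|_\Sigma=0 .
\]
Hence $v_2^\omega\approx v_1^\omega+\varphi$. Insert this into the first equation of \eqref{stat} and use Lemma \ref{gauge}. We obtain
\[
F_2(x,m_1^\omega)\approx F_2(x,m_2^\omega)\approx F_1^\varphi(x,m_1^\omega).
\]
For each $x$, the continuous function $s\mapsto m_1^{(0,1,s)}(x)$ takes every value in $[0,R]$ as $s$ ranges over $[0,S]$. So $|F_2-F_1^\varphi|\le C_\alpha\vartheta^\alpha$ on $M\times[0,R]$ for every $\alpha<1$. Interpolation gives the estimate in $C^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The map $\Psi=\pi_2\circ\cE_1$ and the function $\varphi=v_2^0\circ\Psi-v_1^0$ depend on neither $\rho$ nor $R$. If $\varepsilon(\rho,S)\to0$ for every $S$, let $\rho\to\infty$ and then $R\to\infty$ in Theorem \ref{main}. This shows that the games are equivalent.

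Conversely, equivalent games have the same functions $H_{m^\omega}$, by Lemmas \ref{gauge} and \ref{basic}(a) and Theorem \ref{wp}. By Theorem \ref{flush},
\[
\varepsilon(\rho,S)\le C\delta+C\sup_c\operatorname{vol}\{-\delta^2<u^c\le\delta^2\}.
\]
The level sets of each $u_i$ are null, because $|\nabla u_i|=1$ almost everywhere. Hence $c\mapsto\operatorname{vol}\{u^c\le0\}$ is continuous, and uniformly continuous on bounded sets. The right-hand side therefore tends to zero.
\end{proof}

\section{Time-dependent MFG}\label{s7}

The diffeomorphism in Proposition \ref{snapshot} is the same for all matched pairs. Interruptions at different times therefore show an equilibrium in a single coordinate system.

\begin{proof}[Proof of Theorem \ref{terminal}]
We keep the identification made in Section \ref{s6}. If $\vartheta_0$ is small, then $\delta<T$ and $T-t\ge\delta>L/\rho$ at every interruption time. So Theorem \ref{flush} applies to the restarted games, and the pairs $(m_1(\cdot,t),m_2(\cdot,t))$ are matched. By Proposition \ref{snapshot}, $m_2(\cdot,t)\approx m_1(\cdot,t)$ at these times.

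Every time in $[0,T]$ is within $2\delta$ of an interruption time, and the solutions are uniformly smooth. Hence $m_2\approx m_1$ on $Q$, and in particular $\partial_tm_2\approx\partial_tm_1$. Subtracting the two Fokker--Planck equations and using Theorem \ref{main}, we get
\[
\dv\big(m_1\nabla(v_2-v_1-\varphi)\big)\approx0\quad\text{in }Q .
\]
For each $t$ this equation is uniformly elliptic, and $|v_2-v_1-\varphi|\le\varepsilon$ on $\Sigma$. The maximum principle gives $|v_2-v_1-\varphi|\le C\vartheta^\alpha$ on $Q$. At $t=T$ this reads
\[
\big|G_2(x,m_2(x,T))-G_1^\varphi(x,m_1(x,T))\big|\le C\vartheta^\alpha .
\]
Since $G_2$ is Lipschitz in $m$, we may replace $m_2$ by $m_1$.
\end{proof}

\end{document}
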